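# The Stochastic Multiple-Leader Stackelberg Model with Convex Follower Reaction: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence and uniqueness theorem of DeMiguel and Xu (2009) for an oligopoly with several leaders, several followers, and random demand. We keep their basic assumptions: convex costs with implicit capacity limits, decreasing and integrable inverse demand satisfying a marginal revenue condition, and a convex aggregate follower reaction. One lemma on Cournot games, applied twice, shows that an equilibrium exists and that the aggregate leader supply is unique. The whole equilibrium is unique if the follower reaction is almost surely differentiable at that aggregate. The two curvature inequalities in the original theorem presuppose this derivative, and we make no other use of them. We verify that the derivative exists for three classes of smooth models with atomless, increasing demand shocks. An example shows that it does not follow from the remaining original assumptions, and that uniqueness can fail without it.

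*Subject classifications:* noncooperative games; Stackelberg and Cournot oligopoly; existence and uniqueness of equilibrium.

## 1. Introduction

A single good is sold by $M$ leaders and $N$ followers. The leaders commit to their quantities simultaneously, while demand is still uncertain. The followers then learn the demand and the leaders' total, and compete in quantities. Each leader anticipates this reaction and maximizes expected profit. DeMiguel and Xu (2009) call the outcome a *stochastic multiple-leader Stackelberg-Nash-Cournot* (SMS) equilibrium. Their main result, Theorem 4.4, gives conditions under which exactly one such equilibrium exists.

The deterministic model is due to Sherali (1984), who showed that a convex follower reaction makes leader profits concave. Ehrenmann (2004) showed that it can have many equilibria even when the leaders are identical. De Wolf and Smeers (1997) and Xu (2005) studied a single leader under random demand. More recently, Julien (2017) gave existence and uniqueness proofs for a deterministic model with heterogeneous firms, and Mallozzi and Messalli (2017) obtained existence results for stochastic aggregative games with leaders and followers. Cui and Shanbhag (2022) developed algorithms and rely on DeMiguel and Xu for the structure of the SMS model.

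The original proof starts from the complementarity analysis of Xu (2005), bounds the Clarke subdifferential of the follower reaction, and establishes piecewise smoothness. It then differentiates expected profit twice and imports Sherali's concavity lemma. Finally, it imposes two curvature inequalities that make a Jacobian negative definite, so that the theory of Rosen (1965) applies.

We make three contributions. First, we replace this chain by one lemma and one identity. The lemma concerns a Cournot game whose price is decreasing and concave in the logarithm of quantity. The identity, equation (6), shows that the price faced by the leaders inherits this property from market demand. The same lemma therefore settles both stages. Beyond one-variable calculus, the argument needs only Brouwer's theorem and dominated convergence, and it uses no second derivatives or matrices.

Second, the proof gives more than the original theorem. Under the basic assumptions on costs, demand, and convexity of the reaction (Assumptions 2.2, 2.3, and 3.1), an equilibrium exists and its aggregate is unique for any distribution of the shock. For full uniqueness, the curvature inequalities need not be true. It is enough that the first derivative of the follower reaction, which occurs in them, exists almost surely at the equilibrium aggregate.

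Third, we examine this derivative. DeMiguel and Xu argue that its existence follows from their other assumptions. We prove this for additive shocks, for linear demand, and for followers with equal marginal costs at zero, and we show that it is false in general. Their theorem is thus true when its inequalities are required at every leader profile within the capacity limits, as their appeal to Rosen demands. It is false if they are required only at profiles where their terms are defined.

The ideas in the Cournot lemma are not new. The demand condition is that of Novshek (1985), and its formulation through a transformed quantity is a case of the biconcavity of Ewerhart (2014). Working with total output goes back to Selten (1970) and Szidarovszky and Yakowitz (1977), and the use of shares follows Cornes and Hartley (2005). For smooth demand, the lemma's uniqueness assertion is essentially covered by Murphy et al. (1982), whose result has a simple proof by von Mouche and Quartieri (2015). The closest antecedent of (6) is Lemma 1 of Sherali (1984). We invoke none of these results.

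Section 2 states the model and proves the Cournot lemma. Section 3 studies the price faced by the leaders, and §4 deduces existence and uniqueness. Section 5 gives the counterexample, and §6 concludes.

## 2. The Model and a Preliminary Result

### 2.1. The Model

The demand shock $\xi$ is a random variable with values in $\mathcal T\subset\mathbb R$. When $\xi=t$, a total supply $q\ge0$ sells at the price $p(q,t)$, which is measurable in $t$. Subscripts on $p$ denote partial derivatives. Leader $i$ supplies $x_i$ at cost $C_i(x_i)$, and follower $j$ supplies $y_j$ at cost $c_j(y_j)$. Write $X=\sum_i x_i$ and $X_{-i}=X-x_i$, and define $Y$ and $Y_{-j}$ likewise.

Given $X$ and $t$, follower $j$ solves

$$\max_{y_j\ge0}\; y_j\,p(X+y_j+Y_{-j},t)-c_j(y_j). \tag{1}$$

Proposition 2.6 shows that this game has a unique Nash equilibrium $y(X,t)$. Let $Y(X,t)$ be its sum. The total supply, the realized price, and the expected price are¹

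$$Q(X,t)=X+Y(X,t),\qquad \pi(X,t)=p(Q(X,t),t),\qquad P(X)=\mathbb E[\pi(X,\xi)].$$

Leader $i$ solves

$$\max_{x_i\ge0}\; x_i\,P(x_i+X_{-i})-C_i(x_i). \tag{2}$$

**Definition 2.1.** An *SMS equilibrium* is a Nash equilibrium $x^*$ of the game (2), together with the follower supplies $y(X^*,\cdot)$.

### 2.2. Assumptions and a Lemma on Cournot Games

**Assumption 2.2.** *All cost functions are differentiable on $[0,\infty)$. There are capacity limits $x_i^u,y_j^u\ge0$ such that, for every $t\in\mathcal T$,*

$$C_i'(z)\ge p(z,t)\ \text{ for } z>x_i^u,\qquad c_j'(z)\ge p(z,t)\ \text{ for } z>y_j^u .$$

*Each $c_j$ is convex, and each $C_i$ is convex on $[0,x_i^u]$.*

We write $\bar q=\sum_i x_i^u+\sum_j y_j^u$.

**Assumption 2.3.** *The inverse demand has the following properties.*

(i) *For each $t$, $p(\cdot,t)$ is differentiable, $p_q<0$, and $q\,p_q(q,t)$ is nonincreasing in $q$.*

(ii) *$\mathbb E|p(q,\xi)|<\infty$ for each $q\ge0$.*

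For twice differentiable demand, the last condition in (i) is the usual marginal revenue condition $p_q+qp_{qq}\le0$. The expected price $P$ may have kinks, so we need a version without derivatives.

**Definition 2.4.** A function $f:[0,\infty)\to\mathbb R$ is *regular* if it is continuous and strictly decreasing, and $v\mapsto f(e^v)$ is concave on $\mathbb R$.

For regular $f$, put $w_\pm(q)=-qf'_\pm(q)$ for $q>0$ and $w_\pm(0)=0$, where $f'_+$ and $f'_-$ are the right and left derivatives. The numbers $-w_\pm(e^v)$ are the one-sided slopes of a strictly decreasing concave function on $\mathbb R$. Hence

$$w_+(q)\le w_-(\tilde q)\quad\text{and}\quad 0<w_-(\tilde q)\le w_+(\tilde q)\qquad\text{for }0\le q<\tilde q. \tag{3}$$

Recall that a continuous function on an interval is strictly decreasing if its right derivative is negative, and is concave (strictly concave) if its right derivative is nonincreasing (strictly decreasing). In particular, a continuous, strictly decreasing $f$ is regular whenever $w_+$ exists and is nondecreasing on $(0,\infty)$. Thus each $p(\cdot,t)$ is regular.

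**Lemma 2.5.** *Let $f$ be regular. For $i=1,\dots,n$, let $k_i$ be differentiable on $[0,\infty)$ and convex on $[0,u_i]$, with $k_i'(z)\ge f(z)$ for $z>u_i$. For an outside supply $K\ge0$, let $G(K)$ be the game in which firm $i$ chooses $z_i\ge0$ and earns $z_if(q)-k_i(z_i)$, where $q=K+\sum_l z_l$.*

(i) *$G(K)$ has an equilibrium, and every equilibrium lies in $\prod_i[0,u_i]$.*

(ii) *All equilibria of $G(K)$ have the same total $q=Q(K)$. The function $Q$ is nondecreasing, and so is $K/Q(K)$ for $K>0$.*

(iii) *If $Q(K)=0$ or $f$ is differentiable at $Q(K)$, then $G(K)$ has only one equilibrium, and $Q(\tilde K)\ne Q(K)$ for all $\tilde K\ne K$.*

**Proof.** Let $s_i=z_i/q$ be the share of firm $i$, with $s_i=0$ if $q=0$. The one-sided derivatives of its profit in $z_i$ are

$$m_i^\pm=f(q)-s_i\,w_\pm(q)-k_i'(z_i). \tag{4}$$

Every equilibrium satisfies

$$m_i^+\le0,\qquad\text{and}\qquad m_i^-\ge0\ \text{ if } z_i>0. \tag{5}$$

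*Step 1. Existence.* If $z_i>u_i$, then $m_i^\pm<f(z_i)-k_i'(z_i)\le0$, so such a supply is strictly worse than $u_i$. As $z_i$ increases within $[0,u_i]$, the total $q$ increases and $s_i$ does not decrease, so $m_i^+$ strictly decreases. The profit is therefore strictly concave in $z_i$ on $[0,u_i]$, and (5) is also sufficient for equilibrium. Profits are continuous in $z$, so the unique best replies form a continuous map of $\prod_i[0,u_i]$ into itself. Brouwer's theorem gives (i).

*Step 2. Comparison.* Let $z$ and $\tilde z$ be equilibria of $G(K)$ and $G(\tilde K)$, and suppose that $q\le\tilde q$ and $w_+(q)\le w_-(\tilde q)$. We claim that *no firm has both $z_i<\tilde z_i$ and $s_i\le\tilde s_i$.*

For such a firm, each of the three summands in (4) is no larger in $\tilde m_i^-$ than in $m_i^+$. Because $s_iq<\tilde s_i\tilde q$, either $q<\tilde q$ or $s_i<\tilde s_i$, so the first or the second summand is strictly smaller. Then (5) gives $0\le\tilde m_i^-<m_i^+\le0$, a contradiction.

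*Step 3. Different totals.* Let $q<\tilde q$. By (3), Step 2 applies, and it shows that $\tilde s_i<s_i$ whenever $\tilde s_i>0$. Put $s_0=1-\sum_{i=1}^n s_i\ge0$, so that $K=s_0q$. Then either $\tilde s_0>s_0$ or $\tilde s_0=1$. In both cases

$$s_0\le\tilde s_0\qquad\text{and}\qquad K=s_0q<\tilde s_0\tilde q=\tilde K.$$

A larger total thus requires a larger outside supply, so $Q$ is well defined and nondecreasing. For $0<K<\tilde K$, the inequality $K/Q(K)\le\tilde K/Q(\tilde K)$ is $s_0\le\tilde s_0$ if the totals differ, and is immediate if they agree. This proves (ii).

*Step 4. Equal totals.* Let $q=\tilde q$. The hypothesis of (iii) gives $w_+(q)=w_-(q)$, so Step 2 rules out $z_i<\tilde z_i$. By symmetry $z=\tilde z$, and hence $K=\tilde K$. $\square$

**Proposition 2.6.** *Under Assumptions 2.2 and 2.3, the follower game (1) has a unique equilibrium for each $X\ge0$ and $t\in\mathcal T$, and $y_j(X,t)\le y_j^u$. Moreover, $Q(X,t)$ is strictly increasing in $X$, and $X/Q(X,t)$ is nondecreasing in $X>0$.*

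**Proof.** Apply Lemma 2.5 with $K=X$, the costs $c_j$, and the differentiable regular function $p(\cdot,t)$. $\square$

## 3. Regularity and Differentiability of the Expected Price

The next assumption is a hypothesis of both the existence theorem and the uniqueness theorem of DeMiguel and Xu.

**Assumption 3.1.** *$Y(\cdot,t)$ is convex on $[0,\infty)$ for each $t\in\mathcal T$.*

Call $X>0$ a *smooth point* if $Y(\cdot,\xi)$ is almost surely differentiable at $X$.

**Lemma 3.2.** *Under Assumptions 2.2, 2.3, and 3.1, the expected price $P$ is regular, and it is differentiable at every smooth point.*

**Proof.** *Step 1. A fixed scenario.* Fix $t$ and omit it from the notation. The function $Q=X+Y$ is convex and strictly increasing on $[0,\infty)$, and hence continuous. So $\pi=p\circ Q$ is continuous and strictly decreasing. For $X>0$, the chain rule gives

$$-X\,\pi'_+(X)=\bigl[-Q(X)\,p_q(Q(X))\bigr]\cdot\frac{X}{Q(X)}\cdot Q'_+(X). \tag{6}$$

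All three factors are nonnegative. They are nondecreasing by Assumption 2.3, Proposition 2.6, and Assumption 3.1, respectively. Hence $\pi$ is regular.

*Step 2. Averaging.* For $0\le X\le R$ we have $p(R+\bar q,t)\le\pi(X,t)\le p(0,t)$. Thus $P$ is finite, and it is continuous by dominated convergence. Expectation preserves strict decrease and concavity in $\log X$, so $P$ is regular.

Let $e^v$ be a smooth point, and put $F(\cdot)=\pi(\exp(\cdot),\xi)$. By concavity, for $0<|h|\le1$ the quotient $[F(v+h)-F(v)]/h$ lies between the integrable variables $F(v+1)-F(v)$ and $F(v)-F(v-1)$. It converges almost surely as $h\to0$. By dominated convergence, $P$ is differentiable at $e^v$. $\square$

This is all that we need for the theorem of DeMiguel and Xu. The rest of this section gives conditions on the data under which every relevant point is smooth.

**Assumption 3.3.** *The distribution of $\xi$ has no atoms, the functions $p(\cdot,t)$ and $c_j$ are twice continuously differentiable, and $p(q,\cdot)$ is strictly increasing for $0\le q\le\bar q$. In addition, at least one of the following holds:*

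(a) *$p_q(q,\cdot)$ is nonincreasing for $0\le q\le\bar q$, as it is for an additive shock;*

(b) *$p(q,t)=\alpha(t)-\beta(t)q$;*

(c) *$c_1'(0)=\dots=c_N'(0)$, as for a single follower or identical followers.*

**Proposition 3.4.** *Under Assumptions 2.2, 2.3, 3.1, and 3.3, every $X$ with $0<X\le\sum_i x_i^u$ is a smooth point.*

**Proof.** *Step 1. A kink requires $\pi(X,t)=c_j'(0)$ for some $j$.* Fix $t$. By (5), follower $j$ supplies $b_j(q)$ when the equilibrium total is $q$. Here $b_j(q)=0$ if $p(q,t)\le c_j'(0)$, and otherwise $b_j(q)$ is the unique positive root $y$ of

$$p(q,t)+y\,p_q(q,t)-c_j'(y)=0.$$

The derivative of the left side in $y$ is at most $p_q(q,t)<0$. By the implicit function theorem, $b_j$ is differentiable at every $q>0$ with $p(q,t)\ne c_j'(0)$. If $\pi(X,t)\ne c_j'(0)$ for all $j$, we may therefore take one-sided derivatives in $X=Q-\sum_j b_j(Q)$. This gives $1=\bigl(1-\sum_j b_j'(Q)\bigr)Q'_\pm$, so $Q'_+=Q'_-$ at $X$.

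*Step 2. For each $j$, at most one $t$ satisfies $\pi(X,t)=c_j'(0)$.* In case (c), no follower produces at this price. Then $p(X,t)=c_j'(0)$, which determines $t$.

In cases (a) and (b), suppose that $t<\tilde t$ give the same price $\pi$, with totals $q,\tilde q\le\bar q$. Since $p$ increases in $t$ and decreases in $q$, we have $q<\tilde q$. Put $w=-qp_q(q,t)$ and $\tilde w=-\tilde qp_q(\tilde q,\tilde t)$. Then $0<w\le\tilde w$. In case (a), this is because $w\le-\tilde qp_q(\tilde q,t)\le\tilde w$. In case (b), it is because $w=p(0,t)-\pi$ and $\tilde w=p(0,\tilde t)-\pi$.

The followers' joint share rises from $1-X/q$ to $1-X/\tilde q$, so $s_l<\tilde s_l$ for some follower $l$. Now (5) gives the contradiction

$$0=\pi-\tilde s_l\tilde w-c_l'(\tilde s_l\tilde q)<\pi-s_lw-c_l'(s_lq)\le0 .$$

Thus at most $N$ scenarios have a kink at $X$, and they have probability zero. $\square$

## 4. Existence and Uniqueness of Equilibrium

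### 4.1. Existence

**Theorem 4.1.** *Under Assumptions 2.2, 2.3, and 3.1, an SMS equilibrium exists, and every SMS equilibrium has $x^*\in\prod_i[0,x_i^u]$.*

**Proof.** The function $P$ is regular by Lemma 3.2. For $z>x_i^u$ we have $C_i'(z)\ge\mathbb E[p(z,\xi)]\ge P(z)$. The leader game (2) is therefore the game $G(0)$ of Lemma 2.5 with $f=P$ and $k_i=C_i$. Apply part (i). $\square$

### 4.2. Uniqueness

**Theorem 4.2.** *Let Assumptions 2.2, 2.3, and 3.1 hold.*

(i) *All SMS equilibria have the same aggregate leader supply $X^*$, and hence the same price and follower supplies in every scenario.*

(ii) *If $X^*$ is zero or a smooth point, the SMS equilibrium is unique.*

(iii) *In particular, the SMS equilibrium is unique under Assumption 3.3.*

**Proof.** Apply parts (ii) and (iii) of Lemma 2.5 to the same game $G(0)$, using Lemma 3.2 for the differentiability of $P$. This gives (i) and (ii). Part (iii) follows from Proposition 3.4. $\square$

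We now recover the original theorem. DeMiguel and Xu assume that $\xi$ has a density, that our Assumptions 2.2, 2.3(i), and 3.1 hold, and that:

- **(H1)** $p$ and the $c_j$ are twice continuously differentiable, and $-p_q+c_j''(y_j)$ is bounded below by a positive constant for $0\le y_j\le y_j^u$.
- **(H2)** $p_q$ and $p_{qq}$ are bounded. An integrable function of the shock dominates $|p|$ and $|p_{qqq}|$ for $q\le\bar q$, and dominates $|Y_{XX}|$ wherever it exists.
- **(H3)** For $q\le\bar q$, $p_t$ is bounded below by a positive constant and $p_{qt}\ge0$.²

With the derivatives of $p$ evaluated at $(Q(X,\xi),\xi)$ and those of $Y$ at $(X,\xi)$, they define

$$\zeta_i=\mathbb E\bigl[p_q(1+Y_X)+x_ip_{qq}(1+Y_X)^2+x_ip_qY_{XX}\bigr],\qquad \delta_i=\mathbb E\bigl[p_q(1+Y_X)\bigr]-C_i''(x_i).$$

**Corollary 4.3 (DeMiguel and Xu 2009, Theorem 4.4).** *Under the assumptions just listed, suppose that there are constants $r_1,\dots,r_M>0$ such that, at every $x\in\prod_i[0,x_i^u]$,*

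$$\sum_i r_i\zeta_i<0,\qquad \sum_i r_i\zeta_i+\Bigl(M\sum_i r_i^2\zeta_i^2\Bigr)^{1/2}+2\max_i r_i\delta_i<0. \tag{7}$$

*Then there is exactly one SMS equilibrium.*

**Proof.** Assumption 2.3(ii) follows from (H2), because $|p(q,t)|\le|p(0,t)|+q\sup|p_q|$. Theorem 4.1 gives an equilibrium $x^*\in\prod_i[0,x_i^u]$. Since (7) holds at $x^*$, the numbers $\delta_i$ are defined there, so $Y_X(X^*,\xi)$ exists almost surely. Apply Theorem 4.2(ii). $\square$

The proof uses only the fact that the terms of (7) are defined at one point. Under Assumption 3.3, condition (7) can be deleted altogether. DeMiguel and Xu verify Assumption 3.1 only for linear demand (their Proposition 4.2), and under their assumptions this falls in case (b).

## 5. An Example with a Continuum of Equilibria

Theorem 3.5 of DeMiguel and Xu asserts that the assumptions of Corollary 4.3 other than (7) make the leaders' expected profits smooth. Step 1.1 of its proof relies on the claim that the value of $X$ at which a follower exits increases strictly with $t$. In the following example that value is the same in every scenario. The kink then survives averaging and produces multiple equilibria, as in the deterministic example of Ehrenmann (2004).

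**Proposition 5.1.** *There is a model with $M=N=2$ that has a continuum of SMS equilibria and satisfies all assumptions of Corollary 4.3 except at profiles with $X=1$, where the terms of (7) are undefined. At those profiles, (7) holds if either left or right derivatives of $Y$ are used.*

**Proof.** *Step 1. The data.* Write $a^+=\max\{a,0\}$. Let $\xi$ be uniform on $[0,1/2]$, and set

$$p(q,t)=17-q+t\,g(q),\qquad g(q)=q-1+2\bigl[(1-q/8)^+\bigr]^4,$$

$$c_1(y)=0,\qquad c_2(y)=8y,\qquad C_1(x)=C_2(x)=7.85\,x.$$

The function $g$ is three times continuously differentiable, with

$$g(0)=1,\qquad g'(q)=1-\bigl[(1-q/8)^+\bigr]^3\in[0,1],\qquad g''(q)=\tfrac38\bigl[(1-q/8)^+\bigr]^2.$$

In particular, $qg''(q)\le4/9$. It follows that

$$-1\le p_q\le-\tfrac12,\qquad p_q+qp_{qq}\le-1+\tfrac12\cdot\tfrac{13}9<0,\qquad p_t\ge1,\qquad p_{qt}\ge0.$$

For $q\ge8$ the demand is linear, $p(q,t)=16-\beta(q-1)$, with $\beta=1-t$. Prices are negative for $q>33$, so all capacity limits may be taken to be $33$.

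*Step 2. The followers.* Define

$$\pi=\min\bigl\{8-\tfrac\beta3(X-1),\ 8-\tfrac\beta2(X-1),\ 16-\beta(X-1)\bigr\},$$

$$y_1=\frac{\pi^+}{\beta},\qquad y_2=\frac{(\pi-8)^+}{\beta}=\frac{(1-X)^+}{3}.$$

The sum of these supplies is

$$Y=\max\bigl\{\tfrac8\beta-\tfrac23(X-1),\ \tfrac8\beta-\tfrac12(X-1),\ 0\bigr\}.$$

We have $X+Y\ge 8/\beta+2/3>8$, so the total lies on the linear part of the demand curve. Substitution gives $p(X+Y,t)=\pi$. Conditions (5) therefore hold, and $(y_1,y_2)$ is the follower equilibrium.

The function $Y(\cdot,t)$ is convex and piecewise linear, with kinks at $X=1$ and $X=1+16/\beta$. Together with Step 1, this verifies Assumptions 2.2, 2.3, 3.1, and (H1)–(H3). Every positive $X\ne1$ is a smooth point.

*Step 3. The inequalities.* For $X\ne1$, the terms containing $p_{qq}$, $Y_{XX}$, and $C_i''$ vanish. Hence all $\zeta_i$ and $\delta_i$ equal $d=-\mathbb E[\beta(1+Y_X)]<0$. With $r_1=r_2=1$, both left sides in (7) equal $2d<0$. The same computation applies at $X=1$ with either one-sided derivative.

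*Step 4. The leaders.* Since $\mathbb E[\beta]=3/4$, we have $P(1)=8$, $P'_-(1)=-1/4$, and $P'_+(1)=-3/8$. For positive supplies with $x_1+x_2=1$, the necessary and sufficient conditions (5) become

$$0.15-\tfrac38x_i\le0\le0.15-\tfrac14x_i,\qquad i=1,2.$$

Thus $(x_1,1-x_1)$ is an equilibrium for every $x_1\in[0.4,\,0.6]$. $\square$

## 6. Conclusion

When the follower reaction is convex, the leaders face an expected price that satisfies the same marginal revenue condition as market demand. Under the stated cost and demand assumptions, one Cournot lemma then gives existence and a unique aggregate. It gives a unique equilibrium whenever the expected price has no kink at that aggregate. This proves the theorem of DeMiguel and Xu without using the signs in their curvature inequalities. Randomness removes the kinks under Assumption 3.3, but Proposition 5.1 shows that it need not do so in general.

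## Endnotes

1. The map $t\mapsto y(X,t)$ is measurable. For $y\in B=\prod_j[0,y_j^u]$, let $\Delta(y,t)$ be the sum of the followers' largest gains from unilateral deviations within $B$. It is continuous in $y$. It is measurable in $t$ because each supremum can be taken over a countable dense set. For a nonempty closed $A\subset B$, we have $y(X,t)\in A$ exactly when $\inf_{y\in A}\Delta(y,t)=0$, and this infimum can also be taken over a countable dense set.

2. We read the positive lower bound in their Assumption 3.4(ii) as a bound on the derivative in $t$, as their commentary and proof do.
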